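\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Airy}{\mathsf{A}}
\newcommand{\Comp}{\mathscr{C}}
\newcommand{\Test}{\mathscr{T}}
\newcommand{\Oe}{\Omega_\varepsilon}
\newcommand{\cOe}{\overline{\Omega}_\varepsilon}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\Sym}{\R^{2\times2}_{\sym}}
\newcommand{\ii}{\mathrm{in}}
\newcommand{\cc}{\mathrm{c}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Curl}{Curl}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\cof}{cof}
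\DeclareMathOperator{\tr}{tr}

\title[The Airy variational principle with incompatible kinematics]
{A short proof of the Airy variational principle for planar elasticity
with incompatible kinematics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Cesana, Fabbrini, and Morandotti. It states
that the traction-free equilibrium of a perforated planar body with dislocations
and disclinations is equivalent to a minimum problem for the Airy potential, and
that the equilibrium strain, minus an explicit singular part, comes from a
single-valued displacement. One product rule turns all the kinematic conditions
into the Euler--Lagrange equation and also produces the displacement. The argument
shows that the original statement needs a correction, which we supply, when a
disclination lies away from the origin.
\end{abstract}

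\maketitle

\section{Introduction}

In a simply connected body, a strain comes from a displacement as soon as it
satisfies Saint-Venant's equation. In a planar body with holes, three loop
integrals around each hole must vanish as well. Michell \cite{Michell} wrote these
integrals in terms of the Airy potential in 1899. Volterra \cite{Volterra} and
Ces\`aro \cite{Cesaro} wrote them in terms of the strain, and Volterra recognized
in their nonzero values the defects now called dislocations and disclinations.
A modern account is given by Yavari \cite{Yavari}.

It is also an old idea that compatibility conditions are the Euler--Lagrange
equations of the complementary energy. It goes back to Southwell and, for
Michell's conditions, to Prager \cite{Prager}; see Szeidl \cite{Szeidl} for its
history and extensions. For bodies with defects, Cesana, De Luca, and Morandotti
\cite{CDLM} combined the Airy potential with the core radius approach of
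\cite{CL}. On this basis Cesana, Fabbrini, and Morandotti
\cite[Theorem~3.1]{CFM} formulated the result that we prove here.

Let $\Omega\subset\R^2$ be a smooth, bounded, simply connected domain. Remove from
it the closures of $N$ small disks $B^i_\varepsilon=B_\varepsilon(\xi^i)$, the
\emph{cores}, and call the remaining set $\Oe$. Each core carries a Frank angle
$s^i\in\R$ and a Burgers vector $b^i\in\R^2$. The equilibrium problem for the
strain $\epsilon$ consists of the static conditions
\begin{subequations}\label{system}
\begin{equation}\label{static}
\Div\C\epsilon=0\quad\text{in }\Oe,\qquad \C\epsilon\,n=0\quad\text{on }\partial\Oe,
\end{equation}
and of the kinematic conditions
\begin{equation}\label{kinematic}
\begin{cases}
\curl\Curl\epsilon=0&\text{in }\Oe,\\[1mm]
\displaystyle\int_{\partial B^i_\varepsilon}(\epsilon_{1q,2}-\epsilon_{q2,1})\ud x_q=s^i
 &\text{for all }i,\\[4mm]
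\displaystyle\int_{\partial B^i_\varepsilon}
 \big[\epsilon_{rc}-(x_q-\xi^i_q)(\epsilon_{rc,q}-\epsilon_{cq,r})\big]\ud x_c=b^i_r
 &\text{for all $i$ and $r=1,2$.}
\end{cases}
\end{equation}
\end{subequations}
Here $\C$ is the elasticity tensor, commas denote derivatives, repeated lower
indices are summed, and circles are oriented counter-clockwise. The theorem says
that \eqref{system} has a unique solution, given by $\C\epsilon=\cof\nabla^2v$,
where $v$ minimizes
\begin{equation}\label{functional}
\I(v)\coloneqq\frac{1+\nu}{2E}\int_{\Oe}\big[|\nabla^2v|^2-\nu(\Delta v)^2\big]\ud x
+\sum_{i=1}^N\frac1{2\pi\varepsilon}\int_{\partial B^i_\varepsilon}
 \big(s^iv+\Pi b^i\cdot\nabla v\big)\ud\mathcal H^1
\end{equation}
among the functions in $H^2_0(\Omega)$ that are affine on each core, and
$\Pi(w_1,w_2)\coloneqq(w_2,-w_1)$. It also says that this solution differs from
the strain of the same defects in the whole plane by a symmetrized gradient.

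One correction is built into \eqref{kinematic}. In \cite{CFM} the last integral
contains $x_q$ where we write $x_q-\xi^i_q$. The two versions are equivalent if
$s^i\xi^i=0$ for all $i$, and in every other case the statement printed in
\cite{CFM} is false. Our theorem also solves the printed system, after a shift of
the Burgers vectors. See Remark~\ref{rem_origin} and Appendix~\ref{app_example}.

The proof in \cite{CFM} passes through Michell's integrals. These are identified
with the integrals in \eqref{kinematic}, evaluated on the singular solutions, and
extracted from the Euler--Lagrange equation by a fourth-order integration by
parts. Regularity is reached through cell problems and Monge--Amp\`ere identities.
The strain problem is treated by a second minimization on a three-dimensional
cylinder, using Ting's theorem \cite{Ting}. Two compatibility theorems for domains
with holes and a boundary lemma from \cite{CDLM} are quoted along the way. The
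only later proof we know, \cite[Theorem~2.2]{FCLM}, adapts the same steps to
piecewise smooth boundaries.

We replace these steps by two observations. First, \eqref{static} says that the
stress, extended by zero, is divergence-free in the whole plane, so that it has an
Airy potential in the admissible class. Second, the product rule
\begin{equation}\label{product}
\curl\big(\phi\Curl\epsilon+\epsilon\,\Pi\nabla\phi\big)
=\phi\,\curl\Curl\epsilon-\epsilon:\cof\nabla^2\phi
\end{equation}
shows that \eqref{kinematic} is the weak Euler--Lagrange equation of $\I$. The
singular strain satisfies that same equation by the definition of a fundamental
solution, so its loop integrals need not be computed. Besides the theorems of
Riesz and Stokes, we use only the three textbook facts stated in
Appendix~\ref{app_facts}. No theorem of elasticity is quoted, not even Korn's
inequality.

The ingredients have precedents. Identity \eqref{product} is a planar, pointwise
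form of the Green formula for the incompatibility operator, for which see
\cite{AVG}. Incompatibility concentrated at points is studied by distributional
methods in \cite{VGD,PG}, and test functions that are affine on a core already
occur in \cite[Appendix~B]{CFM}. The construction of Airy potentials by
Poincar\'e's lemma is classical (see \cite{GK} and \cite[Section~4.1]{Olbermann}),
and our formula for the displacement is that of Ces\`aro and Volterra. Our
contribution is to combine them so that nothing else is needed.

Section~\ref{sec_prel} fixes the setting and verifies \eqref{product}.
Section~\ref{sec_main} contains the theorem and its proof.

\section{Preliminaries}\label{sec_prel}

Throughout, $\Omega\subset\R^2$ is a bounded, simply connected domain with
$C^\infty$ boundary. In particular $\R^2\setminus\overline\Omega$ is connected.
We set $\curl V\coloneqq V_{2,1}-V_{1,2}$ and let $\Curl$ and $\Div$ act on the
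rows of a matrix. For symmetric $\epsilon$,
\[
(\Curl\epsilon)_c=\epsilon_{c2,1}-\epsilon_{c1,2},\qquad
\inc\epsilon\coloneqq\curl\Curl\epsilon
=\epsilon_{11,22}-2\epsilon_{12,12}+\epsilon_{22,11}.
\]
Thus $\inc$ is the formal adjoint of the Airy operator
\[
\Airy(v)\coloneqq\cof\nabla^2v=
\begin{pmatrix}v_{,22}&-v_{,12}\\-v_{,12}&v_{,11}\end{pmatrix}.
\]
Given $E>0$ and $\nu\in(-1,\frac12)$, the plane strain law and the strain of a
potential $v$ are
\[
\C^{-1}\sigma\coloneqq\frac{1+\nu}{E}\big(\sigma-\nu(\tr\sigma)\mathrm{Id}\big),
\qquad \epsilon[v]\coloneqq\C^{-1}\Airy(v).
\]
The map $\C^{-1}$ is symmetric, and it is positive definite because
$(\tr\sigma)^2\le2|\sigma|^2$.

\subsection{Cores, competitors, and test functions}

Fix $0<\varepsilon<\varepsilon_0$, where the disks $B_{\varepsilon_0}(\xi^i)$ are
pairwise disjoint and contained in $\Omega$. The competitors and the test
functions are
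\begin{align*}
\Comp&\coloneqq\{v\in H^2_0(\Omega):v\text{ is affine on each }B^i_\varepsilon\},\\
\Test&\coloneqq\{\phi\in C_c^\infty(\Omega):\phi\text{ is affine in a neighborhood of each }
 \overline{B^i_\varepsilon}\}.
\end{align*}
Take $\chi^i\in C_c^\infty(B_{\varepsilon_0}(\xi^i))$ equal to $1$ near
$\overline{B^i_\varepsilon}$. Then $\sum_i\chi^ia^i\in\Test$ for arbitrary affine
functions~$a^i$. If $v\in\Comp$ equals $a^i$ on $B^i_\varepsilon$, then
$v-\sum_i\chi^ia^i$ vanishes outside $\Oe$. By (A1) in Appendix~\ref{app_facts},
and since $C_c^\infty(\Oe)\subset\Test$,
\begin{equation}\label{split}
\Comp=\Test+H^2_0(\Oe)\qquad\text{and}\qquad\text{$\Test$ is dense in $\Comp$.}
\end{equation}
The mean of an affine function over a circle is its value at the center. On
$\Comp$, the linear part of $\I$ is therefore
\[
\ell(v)\coloneqq\sum_{i=1}^N\big(s^iv(\xi^i)+\Pi b^i\cdot\nabla v(\xi^i)\big).
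\]

\subsection{Compatibility in non-simply connected domains: loop integrals}
\label{sec_loops}

For a strain $\epsilon\in C^\infty(\Oe;\Sym)$ and a smooth function $\phi$, put
\[
W[\phi]\coloneqq\phi\Curl\epsilon+\epsilon\,\Pi\nabla\phi.
\]
Let $S^i\in\R$ and $T^i\in\R^2$ be the two integrals in \eqref{kinematic}, taken
over the circle $\gamma^i\coloneqq\partial B_\rho(\xi^i)$, where
$\varepsilon<\rho<\varepsilon_0$.

\begin{lemma}\label{lem_product}
Identity \eqref{product} holds, that is,
$\curl W[\phi]=\phi\inc\epsilon-\epsilon:\Airy(\phi)$. Moreover, for every affine
function $a$,
\begin{equation}\label{circulation}
\int_{\gamma^i}W[a]\cdot\mathrm{d}x=-S^ia(\xi^i)-\Pi T^i\cdot\nabla a.
\end{equation}
\end{lemma}

\begin{proof}
Let $g\coloneqq\Pi\nabla\phi=(\phi_{,2},-\phi_{,1})$. By the Leibniz rule and the
symmetry of $\epsilon$,
\[
\curl(\phi\Curl\epsilon)=\phi\inc\epsilon-g\cdot\Curl\epsilon,\qquad
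\curl(\epsilon g)=g\cdot\Curl\epsilon+\epsilon_{2r}g_{r,1}-\epsilon_{1r}g_{r,2}.
\]
The last two terms add up to $-\epsilon:\Airy(\phi)$, which gives \eqref{product}.
The integrands of $S^i$, $T^i_1$, $T^i_2$ are, term by term, $-W[1]$,
$W[x_2-\xi^i_2]$, $-W[x_1-\xi^i_1]$. Hence \eqref{circulation} follows by
linearity in~$a$.
\end{proof}

If $\inc\epsilon=0$, the lemma shows that $W[a]$ is curl-free for affine $a$, so
$S^i$ and $T^i$ do not depend on $\rho$.

By a \emph{solution} of \eqref{system} we mean a field
$\epsilon\in C^\infty(\Oe;\Sym)$ of finite energy, that is, in $L^2$, which
satisfies the conditions in the following sense. Conditions \eqref{kinematic} mean
that $\inc\epsilon=0$, $S^i=s^i$, and $T^i=b^i$. Conditions \eqref{static} have
their usual weak meaning: $\sigma=\C\epsilon$ satisfies
\begin{equation}\label{weakstatic}
\int_{\Oe}\sigma:\nabla\psi\ud x=0\qquad\text{for all }\psi\in C_c^\infty(\R^2;\R^2).
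\end{equation}
For $\epsilon$ of class $C^1$ up to the boundary, this is the same as reading
\eqref{system} literally: let $\rho\downarrow\varepsilon$, and integrate by parts
in \eqref{weakstatic}. We prove uniqueness among all solutions, and existence of
one that is smooth up to the boundary.

\subsection{Disclinations and dislocations as point sources}

We have $\inc\Airy(v)=\Delta^2v$ and $\inc(f\,\mathrm{Id})=\Delta f$, so
$\inc\epsilon[v]=\frac{1-\nu^2}{E}\Delta^2v$ for every distribution $v$ on
$\Omega$. If $\phi\in\Test$, then $\Airy(\phi)$ has compact support in $\Oe$.
Therefore, whenever $v|_{\Oe}\in H^2(\Oe)$,
\begin{equation}\label{bilaplacian}
\int_{\Oe}\epsilon[v]:\Airy(\phi)\ud x
=\frac{1-\nu^2}{E}\langle\Delta^2v,\phi\rangle_{\mathcal D'(\Omega)}
\qquad\text{for all }\phi\in\Test.
\end{equation}
Let $v_d(x)\coloneqq\frac{E}{1-\nu^2}\frac{|x|^2}{16\pi}\log|x|^2$ be the
classical fundamental solution of $\frac{1-\nu^2}{E}\Delta^2$. The incompatible
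potential of \cite{CFM} is
\[
v^\ii(x)\coloneqq\sum_{i=1}^N\big(\Pi b^i\cdot\nabla v_d(x-\xi^i)-s^iv_d(x-\xi^i)\big);
\]
there the first term is written $-b^i\times v_D$, with $v_D=\nabla v_d$. This
function is smooth on $\cOe$, and
$\frac{1-\nu^2}{E}\Delta^2v^\ii=\sum_i(\Pi b^i\cdot\nabla\delta_{\xi^i}-s^i\delta_{\xi^i})$.
So \eqref{bilaplacian} becomes
\begin{equation}\label{singular}
\int_{\Oe}\epsilon[v^\ii]:\Airy(\phi)\ud x=-\ell(\phi)
\qquad\text{for all }\phi\in\Test.
\end{equation}

\section{Main results}\label{sec_main}

In \cite{CFM} each core carries either a dislocation ($s^i=0$) or a disclination
($b^i=0$). We do not need this restriction.

\begin{theorem}\label{thm_main}
Let $\Omega$ and $\Oe$ be as in Section~\ref{sec_prel}, and let $s^i\in\R$ and
$b^i\in\R^2$ for $i=1,\dots,N$.
\begin{enumerate}
\item[(I)] The functional $\I$ has a unique minimizer $\hat v$ in $\Comp$, and
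\eqref{system} has a unique solution~$\hat\epsilon$. Both are of class $C^\infty$
on $\cOe$, and $\C\hat\epsilon=\cof\nabla^2\hat v$. A function $v\in\Comp$
minimizes $\I$ if and only if $\epsilon[v]$ solves \eqref{system}.
\item[(II)] There is a displacement $\hat u^\cc\in C^\infty(\cOe;\R^2)$, unique up
to infinitesimal rigid motions, such that
$\nabla^\sym\hat u^\cc=\C^{-1}[\Airy(\hat v)-\Airy(v^\ii)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Propositions~\ref{prop_static}--\ref{prop_lift}, which are proved below.

\emph{Step 1 (the minimizer).} The space $\Comp$ is closed in $H^2_0(\Omega)$, and
the Hessians of its elements vanish on the cores. By (A1),
\[
(v,\phi)\coloneqq\int_{\Oe}\epsilon[v]:\Airy(\phi)\ud x
\]
is a scalar product on $\Comp$ whose norm is equivalent to that of $H^2(\Omega)$.
We have $\I(v)=\frac12(v,v)+\ell(v)$. The functional $\ell$ is continuous on
$\Comp$, since $v(\xi^i)$ and $\nabla v(\xi^i)$ are the means of $v$ and
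$\nabla v$ over $B^i_\varepsilon$. By the Riesz theorem and the density of
$\Test$, there is exactly one $\hat v\in\Comp$ with
\begin{equation}\label{EL}
(\hat v,\phi)=-\ell(\phi)\qquad\text{for all }\phi\in\Test,
\end{equation}
and the equality extends to all $\phi\in\Comp$. Then
$\I(\hat v+\phi)=\I(\hat v)+\frac12(\phi,\phi)$ for $\phi\in\Comp$, so $\hat v$ is
the unique minimizer.

\emph{Step 2 (regularity).} Taking $\phi\in C_c^\infty(\Oe)$ in \eqref{EL} and
\eqref{bilaplacian} gives $\Delta^2\hat v=0$ in $\Oe$. By \eqref{split},
$\hat v=\phi_0+w$ with $\phi_0\in\Test$ and $w\in H^2_0(\Oe)$. Since
$\Delta^2w=-\Delta^2\phi_0$ in $\Oe$, (A3) shows that $\hat v$ is smooth on $\cOe$.

\emph{Step 3 (equivalence).} The strain $\hat\epsilon\coloneqq\epsilon[\hat v]$
satisfies \eqref{static} by Proposition~\ref{prop_static}, and it satisfies
\eqref{kinematic} by \eqref{EL} and Proposition~\ref{prop_kinematic}. Conversely,
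by Proposition~\ref{prop_static} every solution has the form $\epsilon[v]$ with
$v\in\Comp$. By Proposition~\ref{prop_kinematic} any such $v$ satisfies
\eqref{EL}, so $v=\hat v$. This proves (I).

\emph{Step 4 (the displacement).} Subtracting \eqref{singular} from \eqref{EL}
shows that Proposition~\ref{prop_lift} applies to $\epsilon[\hat v-v^\ii]$, which
is smooth on $\cOe$. This proves (II).
\end{proof}

\begin{remark}\label{rem_origin}
With $x_q$ in place of $x_q-\xi^i_q$, as in \cite[Theorem~3.1]{CFM}, the last
integral in \eqref{kinematic} is $T^i-S^i\Pi\xi^i$. This dependence on the origin
is well known; compare the total Burgers vector in \cite[Section~1.2]{CDLM}.
If $s^i\xi^i=0$ for every $i$, the two systems are equivalent, and
Theorem~\ref{thm_main} gives the printed statement. Otherwise the strain of the
minimizer gives the value $b^i-s^i\Pi\xi^i\neq b^i$ for some $i$, and the printed
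statement fails.

One may instead keep the printed system and change the functional. That system is
\eqref{system} with $b^i$ replaced by $b^i+s^i\Pi\xi^i$. Hence it is always
uniquely solvable, and both (I) and (II) hold for it once the same replacement is
made in $\I$ and in $v^\ii$.
\end{remark}

\subsection{Mechanical equilibrium and the Airy potential}

\begin{proposition}\label{prop_static}
A field $\sigma\in L^2(\Oe;\Sym)$ satisfies \eqref{weakstatic} if and only if
$\sigma=\Airy(v)$ for some $v\in\Comp$.
\end{proposition}

\begin{proof}
Extend $\sigma$ by zero, so that \eqref{weakstatic} reads $\Div\sigma=0$ in
$\mathcal D'(\R^2)$. If $\sigma=\Airy(v)$ in $\Oe$ with $v\in\Comp$, extend $v$ by
zero outside $\Omega$. Then $\sigma=\Airy(v)$ in all of $\R^2$, and
$\Div\Airy(v)=0$ identically.

Conversely, $\Div\sigma=0$ says that the rows $(\sigma_{22},-\sigma_{12})$ and
$(-\sigma_{12},\sigma_{11})$ of $\cof\sigma$ are curl-free. By (A2),
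$\cof\sigma=\nabla g$ with $g\in H^1_{\mathrm{loc}}(\R^2;\R^2)$. Symmetry gives
$\curl g=0$, so $g=\nabla v$ with $v\in H^2_{\mathrm{loc}}(\R^2)$, and
$\sigma=\Airy(v)$. The Hessian of $v$ vanishes on each core and on the connected
set $\R^2\setminus\overline\Omega$, so $v$ is affine on each of these sets. After
subtracting an affine function, $v=0$ outside $\Omega$. Then $v\in\Comp$ by (A1).
\end{proof}

\subsection{Kinematic incompatibility in variational form}

\begin{proposition}\label{prop_kinematic}
A field $\epsilon\in C^\infty(\Oe;\Sym)$ satisfies \eqref{kinematic} if and only if
\begin{equation}\label{weakkinematic}
\int_{\Oe}\epsilon:\Airy(\phi)\ud x=-\ell(\phi)\qquad\text{for all }\phi\in\Test.
\end{equation}
\end{proposition}

\begin{proof}
Either condition implies $\inc\epsilon=0$ (for \eqref{weakkinematic}, take
$\phi\in C_c^\infty(\Oe)$), so we assume this. Given $\phi\in\Test$, choose
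$\rho$ so close to $\varepsilon$ that $\phi$ is affine on each $B_\rho(\xi^i)$.
Integrate \eqref{product} over $\Omega$ minus these disks. Since $W[\phi]$
vanishes near $\partial\Omega$, Stokes' theorem and \eqref{circulation} give
\[
\int_{\Oe}\epsilon:\Airy(\phi)\ud x
=\sum_{i=1}^N\int_{\gamma^i}W[\phi]\cdot\mathrm{d}x
=-\sum_{i=1}^N\big(S^i\phi(\xi^i)+\Pi T^i\cdot\nabla\phi(\xi^i)\big).
\]
The values $\phi(\xi^i)$ and $\nabla\phi(\xi^i)$ can be prescribed arbitrarily.
Hence the right-hand side equals $-\ell(\phi)$ for all $\phi\in\Test$ if and only
if $S^i=s^i$ and $T^i=b^i$ for all $i$.
\end{proof}

\begin{proposition}\label{prop_lift}
Let $\epsilon\in C^\infty(\Oe;\Sym)$ satisfy
$\int_{\Oe}\epsilon:\Airy(\phi)\ud x=0$ for all $\phi\in\Test$. Then
$\epsilon=\nabla^\sym u$ for some $u\in C^\infty(\Oe;\R^2)$, unique up to
infinitesimal rigid motions. If $\epsilon$ is smooth on $\cOe$, so is $u$.
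\end{proposition}

\begin{proof}
Proposition~\ref{prop_kinematic} with zero data gives $\inc\epsilon=0$, $S^i=0$,
and $T^i=0$. By Lemma~\ref{lem_product} and (A2), $W[a]$ is then a gradient for
every affine $a$. Taking $a=1,\,x_2,\,-x_1$, we find $\omega,z_1,z_2$ with
\[
\nabla\omega=\Curl\epsilon,\qquad
\nabla z_1=x_2\nabla\omega+(\epsilon_{11},\epsilon_{12}),\qquad
\nabla z_2=-x_1\nabla\omega+(\epsilon_{12},\epsilon_{22}).
\]
The field $u\coloneqq(z_1-x_2\omega,\;z_2+x_1\omega)$ has the stated regularity, and
\[
\nabla u=\epsilon+\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix}.
\]
Finally, $\nabla^\sym u=\epsilon$ implies
$u_{r,cq}=\epsilon_{rc,q}+\epsilon_{rq,c}-\epsilon_{cq,r}$. Since $\Oe$ is
connected, two such fields differ by an affine map with skew-symmetric gradient.
\end{proof}

\section{Conclusions}

The static conditions describe the class of competitors, and the kinematic
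conditions are the Euler--Lagrange equation on that class. Neither
Proposition~\ref{prop_static} nor Proposition~\ref{prop_kinematic} involves the
constitutive law.

Smoothness of $\partial\Omega$ was used only to obtain smoothness up to the
boundary. If $\partial\Omega$ is merely Lipschitz, Step~2 can use the interior
smoothness of biharmonic functions in place of (A3). Theorem~\ref{thm_main} then
holds, by the same proof, with $\Oe$ in place of $\cOe$. This covers the piecewise
smooth domains of \cite{FCLM}.

\appendix

\section{Standard results used in the proof}\label{app_facts}

\begin{enumerate}
\item[(A1)] \emph{The space $H^2_0$} \cite[Chapters~5 and~6]{AF}. Let
$D\subset\R^2$ be a bounded Lipschitz domain. A function belongs to $H^2_0(D)$ if
and only if its extension by zero belongs to $H^2(\R^2)$. On $H^2_0(D)$, the norm
$\|\nabla^2w\|_{L^2(D)}$ is equivalent to the $H^2$ norm.

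\item[(A2)] \emph{Poincar\'e's lemma.} A curl-free field in
$L^2_{\mathrm{loc}}(\R^2;\R^2)$ is the gradient of a function in
$H^1_{\mathrm{loc}}(\R^2)$ (apply \cite[Chapter~I, Theorem~2.9]{GR} on increasing
disks). A curl-free field in $C^\infty(\Oe;\R^2)$ with zero circulation along
every $\gamma^i$ is the gradient of its line integral, because these circles
generate the first homology of $\Oe$. This potential is smooth on $\cOe$ if the
field is.

\item[(A3)] \emph{Elliptic regularity} \cite[Theorem~2.20]{GGS}. Let
$D\subset\R^2$ be a bounded domain with $C^\infty$ boundary. If $w\in H^2_0(D)$
and $\Delta^2w\in C^\infty(\overline D)$, then $w\in C^\infty(\overline D)$. The
same theorem is used in \cite{CFM}.
\end{enumerate}

\section{A disclination away from the origin}\label{app_example}

The need for the correction in Remark~\ref{rem_origin} can also be seen by
symmetry, whatever the sign conventions. Let $\Omega=B_1(\xi)$ with $\xi\ne0$, and
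take a single core centered at $\xi$, with $s\neq0$ and $b=0$. Both $\I$ and
$\Comp$ are invariant under $x\mapsto2\xi-x$. So the unique minimizer and its
strain are even functions of $x-\xi$. The bracket in the last integral of
\eqref{kinematic} is then even, while the tangent to the circle is odd, and
therefore $T=0$. The same integral with $x_q$ in place of $x_q-\xi_q$ equals
$-S\,\Pi\xi$. The system printed in \cite[Theorem~3.1]{CFM} requires both
$S=s\ne0$ and $S\,\Pi\xi=0$, which is impossible.

\end{document}
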